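# Visual Domain Transfer via a Stopped Rollout: A Short Proof of the State-Conditional Alignment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Liu and Cao that bounds target-domain imitation loss in terms of source-domain loss, a latent alignment loss, and a divergence between observation models. Our proof consists of one likelihood-ratio identity and one use of Pinsker's inequality, both applied to a latent rollout stopped at a geometric time. It gives a bound with an optimal coefficient and no observation-level term, valid for every discount factor $\gamma$. This bound implies the printed inequality for all $\gamma\ge 1/8$, whereas the original derivation supports it for $\gamma\ge 1/2$. A three-state example shows that the printed inequality is false for every $\gamma<1/8$.

## 1 Introduction

A vision-based imitation policy is often trained in one visual domain and deployed in another. State-Conditional Adversarial Learning (SCAL), due to Liu and Cao [1], addresses this shift by matching the latent distributions of the two domains at each state. Its main guarantee [1, Theorem 4.1] is

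$$
\mathcal J_t(\theta)\le \mathcal J_s(\theta)+\alpha\sqrt{\frac{2\gamma}{1-\gamma}\bigl(L(\phi)+\sigma\bigr)}. \tag{1}
$$

Here $\mathcal J_s$ and $\mathcal J_t$ are the source and target imitation losses, $\alpha$ bounds the per-step loss, $L(\phi)$ is the alignment loss, and $\sigma$ is the divergence between the observation models.

The existing proof compares discounted distributions of observations and expert actions. These are mixtures of marginals, so their divergence has to be estimated in several stages. We instead keep the time index and the entire latent history, and discard the observations. The likelihood ratio is then a product, and the divergence can be computed exactly.

This paper makes the following contributions:

- We give a two-step proof of $|\mathcal J_t-\mathcal J_s|\le\alpha\sqrt{L(\phi)/(2(1-\gamma))}$ for all $\gamma\in(0,1)$, allowing general spaces and history-dependent experts.
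- We deduce (1) for all $\gamma\ge1/8$. For every $\gamma$, we also recover the estimate that the calculation in [1] actually establishes.
- We disprove (1) for each $\gamma<1/8$, so the proof covers every discount factor at which the printed theorem is true.

## 2 Problem Formulation

### 2.1 System and Policy

We work in the setting of [1]. All spaces are standard Borel, all maps are measurable, and logarithms are natural. The policy $\pi_\theta=D_w\circ E_\phi$ consists of an encoder $E_\phi$ and a control head $D_w$. In domain $i\in\{s,t\}$, it generates the rollout

$$
x_0\sim\mathcal X_0,\qquad y_k\sim e_i(\cdot\mid x_k),\qquad l_k=E_\phi(y_k),\qquad x_{k+1}=f\bigl(x_k,D_w(l_k)\bigr).
$$

Only the observation model $e_i$ depends on the domain. We write $\mathbb E_i$ for expectation in domain $i$.

**Definition 2.1 (Visitation and Latent Distributions).** For $\gamma\in(0,1)$, the discounted source visitation distribution is

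$$
\rho_s=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}_s(x_k).
$$

The state-conditioned latent distribution $p_i(\cdot\mid x)$ is the law of $E_\phi(y)$ for $y\sim e_i(\cdot\mid x)$.

### 2.2 Supervision and Imitation Loss

The expert may use the whole state history, so its action is $u_k^\star=\pi_\beta(x_{0:k})$. Actions are compared by a loss $d$ satisfying

$$
0\le d(\pi_\theta(y),u^\star)\le\alpha\qquad\text{for all }y,u^\star,
$$

where $0<\alpha<\infty$. Signed losses are treated in Section 4. The imitation loss in domain $i$ is

$$
\mathcal J_i(\theta)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E_i\bigl[d(D_w(l_k),u_k^\star)\bigr]. \tag{2}
$$

## 3 Related Works

### 3.1 Domain Transfer Bounds

After applying Pinsker's inequality, the proof in [1] uses convexity to separate time steps and data processing to remove the expert. It splits the result by the chain rule into an observation part and a state-history part. The latter requires a second chain rule, a second use of data processing, and a double summation. Lemma 4.1 below replaces all of these steps after Pinsker's inequality.

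In supervised domain adaptation, Nguyen et al. [2, Proposition 1] already give a Pinsker-type bound in representation space. We use the same idea of comparing latents rather than inputs.

### 3.2 Divergences in Discounted Processes

Moulin and Neu [3, Lemma A.1] bound the divergence between state-action occupancy measures by $1/(1-\gamma)$ times the conditional divergence between the policies. A version for state occupancies appears in [4]. The argument in [3] combines the chain rule, the Bellman flow equation, convexity and data processing, and then rearranges the resulting inequality. It can be adapted to give our bound by treating latents as actions, enlarging states to histories, and checking the finiteness needed for the rearrangement. The stopped rollout makes these steps unnecessary.

The tools we use are known. Discounting as geometric stopping is classical [5], and the expectation of a stopped sum is computed as in Wald's identity. A. Liu [6, Lemma A.3] records the same likelihood-ratio calculation for killed trajectories in finite KL-regularized MDPs. Our contribution is to apply it to the latent rollout, which shortens the proof of (1), removes $\sigma$, and identifies the valid range of $\gamma$. The calculation is proved in full below.

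## 4 Transfer Learning via a Stopped Rollout

The aim is to find one random object that determines the imitation loss and whose divergence across domains is explicit.

### 4.1 Alignment and the Transfer Bound

**Definition 4.1 (Alignment Loss [1]).** Let $\kappa(x)=d_{\mathrm{KL}}\bigl(p_s(\cdot\mid x)\,\|\,p_t(\cdot\mid x)\bigr)$, and set

$$
L(\phi)=\mathbb E_{x\sim\rho_s}[\kappa(x)],\qquad
\sigma=\mathbb E_{x\sim\rho_s}\bigl[d_{\mathrm{KL}}\bigl(e_s(\cdot\mid x)\,\|\,e_t(\cdot\mid x)\bigr)\bigr].
$$

The theorem statement in [1] leaves the state in $\sigma$ unspecified. The average above is the definition used in its proof.

**Definition 4.2 (Stopped Rollout).** Draw $K$ independently of the rollout, with $\mathbb P(K=k)=(1-\gamma)\gamma^k$ for $k\ge0$. Define

$$
\tau=(K,x_0,l_0,\dots,x_K,l_K),\qquad g(\tau)=d\bigl(D_w(l_K),\pi_\beta(x_{0:K})\bigr),
$$

and let $P_i$ be the law of $\tau$ in domain $i$.

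**Lemma 4.1.** *The stopped rollout satisfies*

$$
\mathbb E_{P_i}[g]=\mathcal J_i(\theta)\quad(i\in\{s,t\}),\qquad d_{\mathrm{KL}}(P_s\,\|\,P_t)=\frac{L(\phi)}{1-\gamma}.
$$

The proof is in Appendix 6.1.

**Theorem 4.1.** *For every $\gamma\in(0,1)$,*

$$
\bigl|\mathcal J_t(\theta)-\mathcal J_s(\theta)\bigr|\le\alpha\sqrt{\frac{L(\phi)}{2(1-\gamma)}}. \tag{3}
$$

*Consequently, (1) holds for every $\gamma\ge1/8$. For $\gamma\ge1/4$, it holds even with $\sigma$ replaced by zero.*

The proof is in Appendix 6.2.

**Remark (Perfect alignment).** When $L(\phi)=0$, inequality (3) gives $\mathcal J_t=\mathcal J_s$, even if $\sigma=\infty$. Thus [1, Lemma 4.1] no longer needs a separate proof.

**Remark (The estimate derived in [1]).** Adding Parts A and B of the proof in [1] yields

$$
|\mathcal J_t-\mathcal J_s|\le\alpha\sqrt{2\sigma+\frac{2\gamma}{1-\gamma}L(\phi)}. \tag{4}
$$

Its concluding step multiplies $\sigma$ by $\gamma/(1-\gamma)$, which is justified when $\gamma\ge1/2$.

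Theorem 4.1 contains (4) for every $\gamma$, even under the weaker assumption $|d|\le\alpha$. Indeed, applying (3) to $d+\alpha\in[0,2\alpha]$ bounds the gap by $\alpha\sqrt{2L/(1-\gamma)}$. Since $L\le\sigma$ (Appendix 6.2),

$$
\frac{2L}{1-\gamma}=2L+\frac{2\gamma L}{1-\gamma}\le2\sigma+\frac{2\gamma L}{1-\gamma}.
$$

In particular, (1) also holds for such signed losses when $\gamma\ge1/2$.

### 4.2 Sharpness

The restriction on the discount factor is necessary.

**Proposition 4.1.** *For each $\gamma\in(0,1/8)$, there is a three-state system that violates (1). For each $\gamma\in(0,1)$, the coefficient of $\alpha\sqrt{L(\phi)}$ in (3) cannot be reduced.*

The proof is in Appendix 6.3.

## 5 Future Works

Like (1), our bound involves the population value of $L(\phi)$, while SCAL estimates this quantity with a discriminator and a finite off-policy buffer. A high-probability upper bound on $L(\phi)$ from such data would turn (3) into a finite-sample guarantee. We leave this question open.

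## 6 Appendix

### 6.1 Proof of Lemma 4.1

Conditioning on $K$ turns $\mathbb E_{P_i}[g]$ into (2).

For the divergence, write $p_i(l\mid x)$ for densities with respect to the average of the two latent kernels, and put

$$
Z_k=\log\frac{p_s(l_k\mid x_k)}{p_t(l_k\mid x_k)},\qquad\text{so that}\qquad \mathbb E_s[Z_k\mid x_k]=\kappa(x_k).
$$

The two domains share the law of $(K,x_0)$ and the map $(x_k,l_k)\mapsto x_{k+1}$. Hence the log-likelihood ratio of $\tau$ is $Z_0+\dots+Z_K$. Since $K$ is independent of the rollout and $\mathbb P(K\ge k)=\gamma^k$,

$$
d_{\mathrm{KL}}(P_s\,\|\,P_t)=\mathbb E_s\sum_{k=0}^{K}Z_k=\sum_{k\ge0}\gamma^k\,\mathbb E_s[\kappa(x_k)]=\frac{L(\phi)}{1-\gamma}.
$$

Exchanging sum and expectation is valid, including when $L(\phi)=\infty$, because the negative parts satisfy $\mathbb E_s[Z_k^-]\le\mathbb E_s[e^{-Z_k}]\le1$. ∎

### 6.2 Proof of Theorem 4.1

Pinsker's inequality, reproved in Appendix 6.4, states that for probability measures $P,Q$ and a measurable $g$ with values in $[0,\alpha]$,

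$$
|\mathbb E_P[g]-\mathbb E_Q[g]|\le\alpha\sqrt{d_{\mathrm{KL}}(P\,\|\,Q)/2}. \tag{5}
$$

Substituting Lemma 4.1 into (5) gives (3).

To deduce (1), it suffices to check that $L/2\le2\gamma(L+\sigma)$. For $\gamma\ge1/4$, this holds for any $\sigma\ge0$.

For $1/8\le\gamma<1/4$, we use data processing: applying the same measurable map to two distributions cannot increase their KL divergence [8]. Taking that map to be $E_\phi$ and averaging over $\rho_s$ gives $L\le\sigma$. Therefore $L/2\le4\gamma L\le2\gamma(L+\sigma)$. ∎

### 6.3 Proof of Proposition 4.1

We construct a system that repeats its first action forever. The states are $\{\circ,0,1\}$, with $x_0=\circ$. Observations, latents and actions lie in $\{0,1\}$, and $E_\phi$ and $D_w$ are identity maps. Let $f(x,u)=u$, let the expert always play $0$, and let $d(u,u^\star)=|u-u^\star|$, so that $\alpha=1$.

Fix $\varepsilon\in(0,1/2)$. At state $\circ$, the observation is Bernoulli$(1/2)$ in the source and Bernoulli$(1/2+\varepsilon)$ in the target. At a state $x\in\{0,1\}$, both domains emit $y=x$. Every action then equals $y_0$, so

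$$
\mathcal J_t-\mathcal J_s=\varepsilon.
$$

The domains differ only at $\circ$, and $\rho_s(\circ)=1-\gamma$. Thus

$$
L=\sigma=(1-\gamma)\kappa_0,\qquad \kappa_0=-\tfrac12\log(1-4\varepsilon^2)=2\varepsilon^2+O(\varepsilon^4).
$$

Inequality (1) now asserts that

$$
\varepsilon^2\le4\gamma\kappa_0=8\gamma\varepsilon^2+O(\varepsilon^4),
$$

which fails for small $\varepsilon$ whenever $\gamma<1/8$. For example, at $\gamma=1/10$ and $\varepsilon=1/4$, the gap is $0.25$ while (1) allows less than $0.24$.

The right side of (3) equals $\sqrt{\kappa_0/2}=\varepsilon+O(\varepsilon^3)$. Its ratio to the gap tends to $1$ as $\varepsilon\to0$, so its coefficient is optimal for every $\gamma$. ∎

**Remark.** Other readings of $\sigma$ do not rescue (1) for all $\gamma$. In this example, averaging over target states gives the same $\sigma$. Taking a supremum over states gives $\sigma=\kappa_0$, and the gap allowed by (1) still tends to zero as $\gamma\to0$ while the true gap remains $\varepsilon$.

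### 6.4 Pinsker's Inequality

For completeness, we recall the standard proof of (5) through Hoeffding's lemma [7]. We may assume that $d_{\mathrm{KL}}(P\,\|\,Q)<\infty$.

Let $\psi(\lambda)=\log\mathbb E_Q[e^{\lambda g}]$. Then $\psi(0)=0$ and $\psi'(0)=\mathbb E_Q[g]$. Moreover, $\psi''(\lambda)$ is the variance of $g$ under the law proportional to $e^{\lambda g}Q$, and is at most $\alpha^2/4$ because $|g-\alpha/2|\le\alpha/2$.

Let $p,q$ be densities of $P,Q$ with respect to a common measure. Jensen's inequality and Taylor's theorem give, for every real $\lambda$,

$$
\lambda\,\mathbb E_P[g]-d_{\mathrm{KL}}(P\,\|\,Q)=\mathbb E_P\Bigl[\log\frac{e^{\lambda g}q}{p}\Bigr]\le\psi(\lambda)\le\lambda\,\mathbb E_Q[g]+\frac{\lambda^2\alpha^2}{8}.
$$

Choosing $\lambda=4(\mathbb E_P[g]-\mathbb E_Q[g])/\alpha^2$ yields (5). ∎
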